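# Conservative Exploration in Low-Rank MDPs at the Minimax Rate with Dimension-Optimal Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic low-rank (linear) MDPs in which the learner's cumulative performance must stay close to that of a baseline policy. The cost of this constraint depends on the regret during the early episodes, where existing minimax-optimal algorithms have very large lower-order terms. For dimension $d$, horizon $H$ and every number of episodes $T$, we give a polynomial-time algorithm with regret
$$\widetilde O\big(d\sqrt{H^3T}+d^2H^2\min\{d,H\}\big).$$
The leading term is minimax optimal. The additive term has the optimal dependence on $d$, and replaces $d^7H^8$ and $d^6H^6$ in earlier bounds. It follows that $\widetilde O(d^2H^3/\epsilon^2)$ episodes, the optimal rate, suffice to find an $\epsilon$-optimal policy for every $\epsilon\in(0,1]$. We also obtain a conservative algorithm with the optimal leading term whose price of safety is within a factor $\widetilde O(\min\{d,H\})$ of optimal. The algorithm regresses only on *decrements* of its value function, each with data collected after that decrement is fixed, so the analysis needs no covering of value functions.

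## 1 Introduction

In conservative reinforcement learning (RL), the learner is given a baseline policy with known value $\mu_0$ and suboptimality $\Delta_0$. After every episode, its cumulative value must be at least a $1-\alpha$ fraction of the baseline's.

Yang et al. (2022) reduce this problem to ordinary regret minimization. An algorithm with regret $C\sqrt T$ *for all $T$* becomes a conservative algorithm with regret
$$\widetilde O\Big(C\sqrt T+\frac{C^2\Delta_0}{\alpha\mu_0(\alpha\mu_0+\Delta_0)}\Big).$$
We call $C^2$ the price coefficient. Low-rank MDPs are the one setting in which their bounds do not meet: the upper bound has $C^2=d^3H^4$ and the lower bound has $d^2H^3$.

Algorithms with the optimal leading term $d\sqrt{H^3T}$ have since been found (He et al., 2023; Agarwal et al., 2023). They do not lower the price. The learner pays for safety at the start of learning, and an additive regret term $B$ contributes $HB$ to $C^2$. Conservative exploration therefore calls for the minimax rate together with a short burn-in.

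### 1.1 Our Contributions

**Upper bounds.**

- We prove regret $\widetilde O(d\sqrt{H^3T}+d^2H^3)$ for all $T$ (Theorem 2). This combines the minimax leading term with an additive term that is optimal in $d$.
- A second instance of the same framework has additive term $d^3H^2$ (Theorem 3). The better of the two is at least as good as every upper bound in Table 1, for all $d,H,T$, up to logarithms.
- We obtain sample complexity $\widetilde O(d^2H^3/\epsilon^2)$ for all $\epsilon\le\max\{1,H/d\}$ (Corollary 1).
- We obtain a conservative algorithm with leading term $d\sqrt{H^3T}$ and price coefficient $d^2H^3\min\{d,H\}$. It does not need to know $\Delta_0$ (Theorem 4).

None of these bounds depends on the number of states or actions, even logarithmically.

**Lower bound.** For comparison, we verify the price coefficient $d^2H^3$ directly on a standard hard family (Theorem 1). We do not close the remaining factor $\min\{d,H\}$.

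| Algorithm | Regret | Minimax for $T\gtrsim$ | Price coefficient |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | $d^{3/2}H^2\sqrt T$ | never | $d^3H^4$ |
| ELEANOR (Zanette et al., 2020), inefficient | $dH^2\sqrt T$ | never | $d^2H^4$ |
| LSVI-UCB++ (He et al., 2023) | $d\sqrt{H^3T}+d^7H^8$ | $d^{12}H^{13}$ | $d^7H^9$ |
| VOQL (Agarwal et al., 2023) | $d\sqrt{H^3T}+d^6H^6$ | $d^{10}H^9$ | $d^6H^7$ |
| **This work** | $d\sqrt{H^3T}+d^2H^2\min\{d,H\}$ | $d^2H\min\{d,H\}^2$ | $d^2H^3\min\{d,H\}$ |
| Lower bound | $\min\{d\sqrt{H^3T},HT\}$ | nontrivial from $d^2H$ | $d^2H^3$ |

*Table 1: Bounds for per-step rewards in $[0,1]$, omitting logarithms.*

### 1.2 Main Difficulties and Technique Overview

**Avoiding the covering argument.** Least-squares value iteration evaluates its current value function on old data. It pays for this dependence with a cover of log-size at least $d^2$. We keep the value functions decreasing and write the current one as a reference minus $O(\log T)$ decrements over dyadic time intervals. Each decrement is estimated from later data only.

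**Repeated learning of the same directions.** Each decrement starts a new $d$-dimensional regression, which can cost $d^2$. There can be $d$ large decrements per layer, so this alone gives $d^3$. We remove the extra factor by replaying a small random fraction of past policies. On a fixed past policy the decrements telescope, and the saving in variance offsets the subsampling.

**Measuring time by error.** Replay by itself gives error $dH\sqrt n$ after $n$ rounds, with returns scaled to $[0,1]$. We therefore let each round last until its policy has accumulated about one unit of error. The number of rounds then satisfies $n\lesssim d\sqrt{HT}+dH\sqrt n$, which turns the replay error into an additive term.

### 1.3 Related Work

Conservative exploration was introduced by Wu et al. (2016) and extended to tabular MDPs by Garcelon et al. (2020). The regret lower bound for linear MDPs is due to Zhou et al. (2021). Zhao et al. (2026) give variance-dependent refinements of LSVI-UCB++. For tabular MDPs, Zhang et al. (2024) remove the burn-in entirely.

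We use several existing ideas:

- Reference value functions and monotone updates come from variance-reduced RL (Sidford et al., 2018; Zhang et al., 2020).
- The dyadic decomposition is the binary counter of Dwork et al. (2010).
- Policy replay is used by Zanette and Wainwright (2022).
- Our basic regression is a single-layer relative of SAVE (Zhao et al., 2023), and our subsampling resembles online row sampling (Cohen et al., 2016).
- The analysis uses barycentric spanners (Awerbuch and Kleinberg, 2008) and $\ell_1$ Lewis weights (Cohen and Peng, 2015).

## 2 Preliminaries

**Low-rank MDPs.** The state space $\mathcal S$ is measurable, the action set has finite size $A$, and episodes start at a fixed state $s_1$. Write $x=(s,a)$. Rewards lie in $[0,1]$. For a known feature map $\phi$ and unknown $\boldsymbol\mu_h,\theta_h$,
$$P_h(\cdot\mid x)=\phi(x)^\top\boldsymbol\mu_h(\cdot),\qquad r_h(x)=\phi(x)^\top\theta_h .$$
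We assume $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\boldsymbol\mu_h\|\le\sqrt d$ for measurable $f:\mathcal S\to[0,1]$. We write $P_hf(x)$ and $\mathrm{Var}_hf(x)$ for the mean and variance of $f$ at the next state.

**Objective.** The regret is $R_T=\sum_{t\le T}(V^\star-V^{\pi_t})$, where values are taken at $s_1$. The baseline has value $\mu_0$, and $\Delta_0=V^\star-\mu_0$. An algorithm is conservative if, with probability at least $1-\delta$,
$$\sum_{j\le t}V^{\pi_j}\ge(1-\alpha)t\mu_0\qquad\text{for all }t\le T.\tag{1}$$

**Notation.** Let $\iota=C_0\log(2dHT/\delta)$ for a large constant $C_0$. The symbol $\lesssim$ hides factors polynomial in $\iota$. "W.h.p." means with failure probability at most $\mathrm{poly}(d,H,T,\iota)e^{-\Omega(\iota)}$, so that polynomially many such events hold together with probability $1-\delta$.

When describing and analyzing the unconstrained algorithms, **we divide rewards by $H$**, so that values lie in $[0,1]$. Theorems are stated on the original scale.

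## 3 General Framework for Learning from Decrements

### 3.1 Regression with Bounded Influence

Consider an adaptive stream of at most $T$ pairs $(\phi_i,y_i)$ with $y_i\in[0,R]$. Given the past and $\phi_i$, the label has mean $\phi_i^\top\theta$ and variance $\sigma_i^2$, where $\|\theta\|\le2R\sqrt d$. Starting from $\Lambda_0=I/d$, set
$$b_i=\|\phi_i\|_{\Lambda_{i-1}^{-1}},\qquad \Lambda_i=\Lambda_{i-1}+\frac{\phi_i\phi_i^\top}{b_i},\qquad \hat\theta_i=\Lambda_i^{-1}\sum_{j\le i}\frac{\phi_jy_j}{b_j}.$$
Let $\hat y_i$ be $\phi_i^\top\hat\theta_{i-1}$ clipped to $[0,R]$, and let
$$\beta_i=4\iota^2\Big(R+\sqrt{\textstyle\sum_{j\le i}(y_j-\hat y_j)^2}\Big).$$
We call $\beta_i\|\phi\|_{\Lambda_i^{-1}}$ the *width* at $\phi$.

**Lemma 1.** *W.h.p., $|\phi^\top(\hat\theta_i-\theta)|\le\beta_i\|\phi\|_{\Lambda_i^{-1}}$ for all $i$ and $\phi$. Moreover, for all $m$,*
$$\sum_{i\le m}\min\{R,\beta_{i-1}b_i\}\lesssim d\sqrt{\textstyle\sum_{i\le m}\sigma_i^2}+d^2R .$$

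### 3.2 The Decrement Template

The algorithm works in epochs. An epoch has rounds $k=0,\dots,n-1$, where $n$ is a power of two. It inherits $Q^0$ from the previous epoch, and the first epoch has $Q_h^0=(H-h+1)/H$. Throughout, $V_h^k=\max_aQ_h^k(\cdot,a)$ and $V_{H+1}^k=0$.

Fix a minimum length $L_0$, also a power of two. Let $\bar k$ be $k$ rounded down to a multiple of $L_0$, and let $\mathcal D_k$ be the partition of $[0,\bar k)$ into maximal dyadic intervals. For $I=[u,v)$, define the *decrement*
$$D_h^I=V_{h+1}^u-V_{h+1}^v,\qquad\text{so that}\qquad \sum_{I\in\mathcal D_k}D_h^I=V_{h+1}^0-V_{h+1}^{\bar k}.$$
The interval $I$ can belong to $\mathcal D_k$ only for $k\in I^+:=[v,2v-u)$.

> **Algorithm 1: round $k$ of an epoch**
>
> 1. For each $h$, apply the regression of Section 3.1 with $R=1$ to this epoch's greedy episodes. The label is the observed reward plus $V^0_{h+1}(s_{h+1})$. Let $w_h^k$ be the width and $U_h^k$ the estimate plus the width.
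> 2. For each $h$ and $I=[u,v)\in\mathcal D_k$, compute a lower confidence bound $\mathrm{LCB}^k_{h,I}$ on $P_hD_h^I$. Use only data collected since the start of round $v$.
> 3. Set $Q_h^{k+1}=\min\big\{Q_h^k,\ \big(U_h^k-\sum_{I\in\mathcal D_k}\mathrm{LCB}^k_{h,I}\big)_+\big\}$.
> 4. Play the policy $\pi_k$ that is greedy for $Q^{k+1}$, for one or more episodes. These are the *greedy episodes*.

Since $V^v$ is computed in round $v-1$, every regression target is fixed before its data are drawn. In both instances below, $Q_h^k(x)$ is a minimum of at most $T+1$ explicit expressions in $\phi(x)$, so the running time is polynomial in $d,H,A,T$.

Define
$$\gamma=V_1^0(s_1)-V^\star,\qquad G_k=V_1^{k+1}(s_1)-V^{\pi_k},\qquad e_h^k=Q_h^{k+1}-r_h-P_hV_{h+1}^{k+1}.$$

**Lemma 2.** *Suppose all confidence bounds used so far are valid.*

*(a) For all $k,h,s,a$, we have $V_h^k(s)\ge r_h(s,a)+P_hV^k_{h+1}(s,a)$. In particular, $V^k\ge V^\star$.*

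*(b) We have $G_k=\mathbb E_{\pi_k}\sum_he_h^k(x_h)$, and*
$$0\le e_h^k\le 2w_h^k+\sum_{I\in\mathcal D_k}\big(P_hD_h^I-\mathrm{LCB}^k_{h,I}\big)+P_h\big(V^{\bar k}_{h+1}-V^{k+1}_{h+1}\big).\tag{2}$$

*(c) W.h.p., the sum of $\sum_h\min\{1,w_h^k(x_h)\}$ over the first at most $T$ greedy episodes of an epoch is $\lesssim d\sqrt{HT}+d^2H$.*

Both lemmas are proved in Appendix A.

## 4 Regret Lower Bound for Conservative Exploration

The following statement confirms the low-rank lower bound of Yang et al. (2022) when $\mu_0$ and $\Delta_0$ are of order $H$. The instance is adapted from Zhou et al. (2021).

**Theorem 1.** *Let $d\ge16$, let $H$ be even, and let $\delta\le1/12$, $\alpha\le2^{-9}$ and $T\ge d^2H/\alpha$. Consider any conservative algorithm, possibly randomized, that selects a deterministic policy in each episode. There is a low-rank MDP with $\mu_0,\Delta_0=\Theta(H)$ on which*
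$$\mathbb ER_T=\Omega\Big(\frac{d^2H^3}{\alpha\mu_0}\Big).$$
*Also, for $\epsilon\le H/66$, finding an $\epsilon$-optimal policy with probability $11/12$ requires $\Omega(d^2H^3/\epsilon^2)$ episodes.*

**Proof sketch.** The first $\Theta(d^2H)$ exploratory episodes lose $\Omega(H)$ on average relative to the baseline. The constraint grants only $\alpha\mu_0$ of slack per episode. Appendix B gives the details.

## 5 Upper Bounds

### 5.1 The Replay Algorithm

All epochs have the same length $n$, the smallest power of four above $\iota^{C_1}(d\sqrt{HT}+d^2H^2)$, where $C_1$ is a large constant. We take $L_0=\sqrt n$. It remains to specify steps 2 and 4 of Algorithm 1.

**Runs.** Let $w^k_{h,I}$ be the decrement widths defined below. For a trajectory of $\pi_k$, put
$$W_h=\min\Big\{1,\ 2w_h^k(x_h)+2\sum_{I\in\mathcal D_k}w^k_{h,I}(x_h)\Big\}+\big(V_{h+1}^{\bar k}-V_{h+1}^{k+1}\big)(s_{h+1}),$$
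$$\zeta=\min\Big\{1,\sum_hW_h\Big\},\qquad \chi=\min\Big\{1,\ \frac1T+V_1^0(s_1)-V_1^{k+1}(s_1)+\zeta\Big\}.$$
A *run of round $k$* plays $\pi_k$ repeatedly, and stops after each episode with probability $\chi$. Step 4 consists of one such run.

**Weights.** Fix a layer $h$ and a dyadic length $L\in[L_0,n/2]$, and let $K=n/L$. Fix also a parameter $\rho\in\{2^j/K:0\le j\le\iota\}$. With $c_0=1/(16\iota)$, define
$$F(z)=\min\{z^2,\ \rho z,\ c_0/K\}.$$
For each triple $(h,L,\rho)$ we maintain matrices $\Lambda_k$, starting each epoch from $\Lambda_0=I/d$. Suppose a run of round $k$ has layer-$h$ features $\phi_1,\dots,\phi_N$. Set
$$b_i=\|\phi_i\|_{\Lambda_k^{-1}},\qquad B_i=\sum_{j\le i}b_j,\qquad \omega_i=\frac{F(B_i)-F(B_{i-1})}{b_i^2},\qquad X=\sum_{i\le N}\omega_i\phi_i\phi_i^\top .$$
Let $X_k$ be this matrix for the greedy run of round $k$, and put $\Lambda_{k+1}=\Lambda_k+X_k$.

**Estimating a decrement.** Suppose $I=[u,v)$ has length $L$ and enters $\mathcal D_v$. At the start of round $v$, select each earlier round $j<v$ of the epoch independently with probability $1/K$. For each selected $j$, execute a new run of round $j$, with that round's policy, stopping rule and matrices. These replay runs are shared by all $h$ and $\rho$.

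In round $k\in I^+$, the sample for $I$ has two parts:

- the replay runs, with weights $\tilde\omega_i=K\omega_i$;
- the greedy runs of rounds $v,\dots,k-1$, with weights $\tilde\omega_i=\omega_i$.

Writing $s_i'$ for the next state, compute
$$\Gamma=\Lambda_0+\sum_i\tilde\omega_i\phi_i\phi_i^\top,\qquad \hat\theta=\Gamma^{-1}\sum_i\tilde\omega_i\phi_iD_h^I(s_i'),\qquad Z=\sum_i(\tilde\omega_ib_i)^2D^I_h(s_i').$$
The width at $x$ is
$$40\iota^2\big(\sqrt Z+K\rho\big)\|\phi(x)\|_{\Lambda_k^{-1}}.\tag{3}$$
At each $x$, choose the $\rho$ that minimizes (3). Let $w^k_{h,I}(x)$ be that width, and set $\mathrm{LCB}^k_{h,I}(x)=\phi(x)^\top\hat\theta-w^k_{h,I}(x)$.

**Theorem 2.** *For every $T$, with probability at least $1-\delta$, the regret of the replay algorithm over $T$ episodes, including replays, is*
$$\widetilde O\big(d\sqrt{H^3T}+d^2H^3\big).$$

**Proof sketch.** On the normalized scale, each run has regret $\widetilde O(1)$, so an epoch has regret $\widetilde O(n)$. The sum of $\zeta$ over an epoch is $\widetilde O(d\sqrt{HT}+d^2H+dH\sqrt n)$, which is much smaller than $n$. Most runs of a completed epoch must therefore have stopped because the value at $s_1$ fell. This forces $\gamma$ to halve, so there are only $O(\log T)$ epochs. The proof is in Appendix C.

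### 5.2 The On-Policy Algorithm

When $d<H$, it is better not to replay. Take epoch lengths $n=1,2,4,\dots$, one episode per round, and $L_0=1$.

For each $I=[u,v)$ and each power of two $R\in[1/(2d^2T),1]$, apply the regression of Section 3.1 to the labels $\min\{D_h^I(s_{h+1}),R\}$ from round $v$ onward. Let $\mathrm{LCB}^k_{h,I}$ be the maximum of zero and the resulting lower confidence bounds.

**Theorem 3.** *For every $T$, with probability at least $1-\delta$, the regret of the on-policy algorithm is*
$$\widetilde O\big(d\sqrt{H^3T}+d^3H^2\big).$$

The proof is in Appendix D. Choose the replay algorithm if $H\le d$ and the on-policy algorithm otherwise. The uniform mixture of the policies played is $R_T/T$-optimal, which gives the following.

**Corollary 1.** *With probability at least $1-\delta$, an $\epsilon$-optimal mixture policy can be found in*
$$\widetilde O\Big(\frac{d^2H^3}{\epsilon^2}+\frac{d^2H^2\min\{d,H\}}{\epsilon}\Big)$$
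*episodes. This is $\widetilde O(d^2H^3/\epsilon^2)$ for all $\epsilon\le\max\{1,H/d\}$.*

### 5.3 The Conservative Algorithm

Let $\mathfrak A$ be the better of the two algorithms, restarted with horizons $1,2,4,\dots$ and confidence parameter $\delta/(2T)$. We combine it with the budget argument of Yang et al. (2022), and track the budget through observed returns as in Wu et al. (2016).

> **Algorithm 2: episode $t$**
>
> 1. Let $m$ be the number of episodes that $\mathfrak A$ has played. Let $\lambda_m$ be their total observed return minus $H\sqrt{m\iota}$.
> 2. If $\lambda_m+(t-1-m)\mu_0\ge(1-\alpha)t\mu_0$, let $\mathfrak A$ play. Otherwise, play the baseline.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 satisfies (1) and*
$$R_T=\widetilde O\Big(d\sqrt{H^3T}+d^2H^2\min\{d,H\}+\frac{d^2H^3\min\{d,H\}\,\Delta_0}{\alpha\mu_0(\alpha\mu_0+\Delta_0)}\Big).$$

The proof is in Appendix E.

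## 6 Conclusion

Regression on value decrements attains the minimax rate in low-rank MDPs after a burn-in that is optimal in the dimension. It gives the optimal sample complexity for all accuracies up to one, and a conservative algorithm whose leading term is optimal and whose price is optimal in $d$.

The main question we leave open is whether the factor $\min\{d,H\}$ can be removed. Doing so would give regret $\widetilde O(d\sqrt{H^3T})$ for every $T$ and would match Theorem 1.

## Appendix A: Tools and Proofs for the Framework

Some estimates below assume that all earlier confidence bounds are valid. That event is determined by the past, so we apply those estimates to the process stopped at the first invalid bound.

**Lemma 3.** *(a) If $Y_i\in[0,R]$ is adapted with conditional mean $\bar Y_i$, then w.h.p., for all $m$,*
$$\sum_{i\le m}Y_i\le2\sum_{i\le m}\bar Y_i+R\iota,\qquad \sum_{i\le m}\bar Y_i\le2\sum_{i\le m}Y_i+R\iota .$$

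*(b) Let $\xi_i\in\mathbb R^d$ be martingale differences. Let $\Lambda_i\succ0$ be predictable and nondecreasing, with $\|\xi_i\|_{\Lambda_i^{-1}}\le R$. Let $v_m$ be the sum over $i\le m$ of the conditional means of $\|\xi_i\|^2_{\Lambda_i^{-1}}$. Then w.h.p., for all $m\le T$,*
$$\Big\|\sum_{i\le m}\xi_i\Big\|_{\Lambda_m^{-1}}\le\iota\big(\sqrt{v_m}+R\big).$$

*Proof.* Part (a) is the multiplicative Chernoff supermartingale bound.

For (b), Pinelis (1994, Section 3) shows that a centered random vector $\xi$ in a Hilbert space satisfies
$$\mathbb E\cosh\|z+\xi\|\le\cosh\|z\|\,\big(1+\mathbb E[e^{\|\xi\|}-1-\|\xi\|]\big).$$
Our norms decrease with $m$. Hence, for $\tau\le1/R$, the process $\cosh(\tau\|\sum_{i\le m}\xi_i\|_{\Lambda_m^{-1}})e^{-\tau^2v_m}$ is a supermartingale. Apply Ville's inequality for $\tau=2^{-j}/R$ with $0\le j\le\log_2T$, and choose the best $j$. ∎

**Lemma 4.** *Let $f$ be bounded and bounded away from zero. If $g_j\ge0$ and $\sum_jg_j\le f$, then*
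$$\sum_j\sup_x\frac{P_hg_j(x)}{P_hf(x)}\le2d.$$

*Proof.* Among the vectors $\phi(x)/P_hf(x)$, choose a basis of their span whose volume is at least half the supremum. Say it comes from the points $x_i$. By Cramer's rule, every such vector has coefficients in $[-2,2]$ in this basis. So the $j$th supremum is at most $2\sum_iP_hg_j(x_i)/P_hf(x_i)$. Sum over $j$. ∎

**Proof of Lemma 1.** Let $\eta_i=y_i-\phi_i^\top\theta$ and $S_m=\sum_{i\le m}(y_i-\hat y_i)^2$. Then
$$\Lambda_m(\hat\theta_m-\theta)=\sum_{i\le m}\phi_i\eta_i/b_i-\Lambda_0\theta.$$
Since $\|\phi_i/b_i\|_{\Lambda_i^{-1}}\le1$, Lemma 3(b) gives
$$\|\hat\theta_m-\theta\|_{\Lambda_m}\le\iota\Big(\sqrt{\textstyle\sum_i\sigma_i^2}+R\Big)+2R.$$
The conditional mean of $(y_i-\hat y_i)^2$ is at least $\sigma_i^2$, so $\sum_i\sigma_i^2\le2S_m+R^2\iota$. This proves validity.

Next, $\det\Lambda_i/\det\Lambda_{i-1}=1+b_i$, and $\|\Lambda_i\|\le\|\Lambda_{i-1}\|+\|\Lambda_{i-1}\|^{1/2}$. Thus $\|\Lambda_m\|\le(1+m)^2$ and $\sum_i\min\{1,b_i\}\le d\iota$. As $\beta_m\ge R$,
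$$\sum_{i\le m}\min\{R,\beta_{i-1}b_i\}\le d\iota\beta_m.$$
By validity and Lemma 3(a),
$$S_m\le2\sum_i\eta_i^2+2R\sum_i\min\{R,\beta_{i-1}b_i\}\lesssim\sum_i\sigma_i^2+dR\beta_m.$$
Therefore $\beta_m\lesssim\sqrt{\sum_i\sigma_i^2}+dR$, which gives the claim. ∎

**Proof of Lemma 2.** Initially $Q_h\ge r_h+P_hV_{h+1}$. Validity gives
$$U_h^k-\sum_I\mathrm{LCB}^k_{h,I}\ge r_h+P_hV^{\bar k}_{h+1}.$$
The values decrease in $k$. By induction, both arguments of the minimum in step 3 are therefore at least $r_h+P_hV^{k+1}_{h+1}$. This proves (a) and $e_h^k\ge0$. The upper bound in (2) follows from step 3, and the identity for $G_k$ follows by telescoping along the greedy policy.

For later use, define the drift
$$\Delta_h^u=V_h^u(s_h)-r_h(x_h)-P_hV^u_{h+1}(x_h)\ge0.$$
For every policy $\pi$,
$$\mathbb E_\pi\sum_h\Delta_h^u=V_1^u(s_1)-V^\pi.\tag{4}$$
Telescoping the squares,
$$\mathbb E_\pi\sum_h\mathrm{Var}_hV^0_{h+1}\le\mathbb E_\pi\sum_h\big[V_h^0(s_h)^2-(P_hV^0_{h+1})^2\big]\le2\,\mathbb E_\pi\sum_h(\Delta_h^0+r_h)\le2.$$
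Rewards are at most $1/H$, so the label variances in step 1 have expected sum at most $6$ per episode. By Lemma 3(a), their total is $\lesssim T+H$. Lemma 1 and Cauchy–Schwarz over $h$ give (c). ∎

## Appendix B: Detailed Proof for the Lower Bound

**The instance.** Let $m=d-4$ and $\kappa\le1/2$. Draw $\vartheta_1,\dots,\vartheta_{H/2}\in\{\pm1\}^m$ uniformly. There are three states: $s_1$, an absorbing goal and an absorbing sink. The goal pays one at each step $h>H/2$, and all other rewards are zero.

At $s_1$ and step $h\le H/2$, an action $a\in\{\pm1\}^m$ moves to the goal with probability
$$p_h=\frac{1+\kappa\langle\vartheta_h,a\rangle/m}{H}$$
and otherwise stays. At later steps it stays. One further action is the baseline action. At step one it moves to the goal with probability $2\mu_0/H$ and otherwise to the sink. At later steps it moves from $s_1$ to the sink.

Take $\phi(s_1,a)=(1,a/\sqrt m,0,0,0)/\sqrt2$, and use the last three unit vectors for the goal, the sink and the baseline action. The model is linear, and $\|\int f\,d\boldsymbol\mu_h\|^2\le6\le d$.

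**Information.** Call an episode exploratory if it does not start with the baseline action. Only these episodes carry information about $\vartheta$. Using the baseline action later can only reduce both value and information, so we may assume it does not happen.

Let $z$ be the fraction of the $mH/2$ coordinates on which a policy's actions differ from $\vartheta$. Its $\sum_hp_h$ is smaller than the optimal one by $\kappa z$. Its value is $\frac H2(1-\prod_h(1-p_h))$, and $\sum_hp_h\le3/4$. Hence its suboptimality is at least $\kappa Hz/8$.

Flipping one coordinate of $\vartheta$ changes the law of an episode by KL divergence at most $32\kappa^2/(m^2H)$. Let $N=\lfloor m^2H/(256\kappa^2)\rfloor$. After at most $N$ exploratory episodes, the corresponding total variation distance is at most $1/4$. Any policy chosen by then therefore has $\mathbb Ez\ge3/8$, so $\Pr(z\ge1/4)\ge1/6$. The same holds for an average of such $z$. Taking $\kappa=33\epsilon/H$ proves the sample complexity claim.

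**The price.** Take $\kappa=1/2$. Then $V^\star\in[H/4,H/2]$ does not depend on $\vartheta$. Set $\Delta_0=H/128$ and $\mu_0=V^\star-\Delta_0$. If the learner plays fewer than $N$ exploratory episodes, complete the list arbitrarily.

With probability at least $1/12$, condition (1) holds and the first $N$ exploratory policies have average suboptimality at least $2\Delta_0$. On this event, (1) prevents the $N$th exploratory episode from occurring before time
$$t_0=\frac{N\Delta_0}{\alpha\mu_0}\in[8N,T].$$
The baseline is then played at least $t_0/2$ times, so the regret is at least $\Delta_0t_0/2=\Omega(d^2H^3/(\alpha\mu_0))$. ∎

## Appendix C: Proof of Theorem 2

If $n>T$, the bound is trivial, so assume $n\le T$. For any run of round $j$, the weights satisfy
$$\operatorname{tr}(\Lambda_j^{-1}X)=F(B_N)\le\frac{c_0}K,\qquad \omega_ib_i\le2\min\Big\{B_N,\rho,\sqrt{c_0/K}\Big\}\le2\sqrt{F(B_N)}.\tag{5}$$
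The first identity telescopes. The second holds because $\omega_ib_i$ is a difference quotient of $F$ on $[0,B_N]$.

### C.1 Validity of the Confidence Bounds

**Lemma 5.** *W.h.p., $\Gamma\succeq\Lambda_k/8$ for every decrement estimator in every round $k$ in which it is used.*

*Proof.* We use Lieb's inequality in the form
$$\mathbb E\operatorname{tr}e^{M+Y}\le\operatorname{tr}e^{M+\log\mathbb Ee^Y}$$
for a fixed symmetric matrix $M$ (Tropp, 2012). If $0\preceq Y\preceq I$, then $\log\mathbb Ee^Y\preceq2\mathbb EY$ and $\log\mathbb Ee^{-Y}\preceq-\frac12\mathbb EY$.

Let $\bar X_j$ be the conditional mean of $X_j$ just before the greedy run of round $j$. Put
$$M_k=\frac K{c_0}\Lambda_k^{-1/2}\sum_{j<k}(X_j-2\bar X_j)\Lambda_k^{-1/2},\qquad Y_k=\frac K{c_0}\Lambda_k^{-1/2}X_k\Lambda_k^{-1/2}.$$
By (5), $0\preceq Y_k\preceq I$. The matrix $M_{k+1}$ is obtained from $M_k+Y_k-2\mathbb EY_k$ by congruence with the contraction $\Lambda_{k+1}^{-1/2}\Lambda_k^{1/2}$. By Ostrowski's theorem, this multiplies each eigenvalue by a number in $(0,1]$. It therefore increases the trace exponential by at most $d$.

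It follows that $\mathbb E\operatorname{tr}e^{M_k}\le d(k+1)$, and so w.h.p. $M_k\preceq\iota I$ for all $k$. Since $c_0\iota=1/16$,
$$\Lambda_0+2\sum_{j<v}\bar X_j\succeq\tfrac{15}{16}\Lambda_v.\tag{6}$$

Now condition on the history before the replays of round $v$. Let $\tilde X_j$ be $K$ times the matrix of the replay of round $j$, or zero if $j$ is not selected. These matrices are independent and have means $\bar X_j$. They satisfy $0\preceq\tilde X_j\preceq c_0\Lambda_v$. Applying Lieb's inequality to them, w.h.p.
$$\sum_{j<v}\tilde X_j\succeq\tfrac12\sum_{j<v}\bar X_j-c_0\iota\Lambda_v.$$
With (6), this gives
$$\Lambda_0+\sum_{j<v}\tilde X_j\succeq\big(\tfrac{15}{64}-\tfrac1{16}\big)\Lambda_v\succeq\tfrac18\Lambda_v.$$
Adding $X_v,\dots,X_{k-1}$ proves the lemma. ∎

Write $P_hD_h^I=\phi^\top\theta$ and $\eta_i=D_h^I(s_i')-\phi_i^\top\theta$. By Lemma 5,
$$|\phi^\top(\hat\theta-\theta)|\le8\|\phi\|_{\Lambda_k^{-1}}\Big(\Big\|\sum_i\tilde\omega_i\phi_i\eta_i\Big\|_{\Lambda_k^{-1}}+1\Big).$$
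The target is fixed before sampling, and $\tilde\omega_i$ is known before $s_i'$ is drawn. Apply Lemma 3(b), using $\Lambda_v$ for replay samples and $\Lambda_j$ for greedy samples of round $j$.

The increments have norm at most $\tilde\omega_ib_i\le2K\rho$. By Lemma 3(a), their conditional second moments sum to at most
$$\sum_i(\tilde\omega_ib_i)^2P_hD_h^I(x_i)\le2Z+4K^2\rho^2\iota .$$
As $K\rho\ge1$, the width (3) is valid for all $x$. In particular,
$$0\le P_hD_h^I-\mathrm{LCB}^k_{h,I}\le2w^k_{h,I}.$$

### C.2 Properties of a Run

By (2) and $e_h^k\le1$, we have $e_h^k(x_h)\le\mathbb E[W_h\mid x_h]$. Also $W_h\le2$. Let $\tau$ be the first $h$ at which $W_1+\dots+W_h\ge1$, with $\tau=\infty$ if there is none.

The event $\{\tau\ge h\}$ is known before step $h$, so
$$\mathbb E\sum_{h\le\tau}e_h^k\le\mathbb E\sum_{h\le\tau}W_h\le3\mathbb E\zeta.$$
The terms after $\tau$ have conditional mean at most one, and $\Pr(\tau\le H)\le\mathbb E\zeta$. Writing $p_k=\mathbb E_{\pi_k}\chi$, we obtain
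$$G_k\le4\mathbb E_{\pi_k}\zeta,\qquad V_1^0(s_1)-V^{\pi_k}\le5p_k.\tag{7}$$

The length of a run is geometric with parameter $p_k$, so w.h.p. it is at most $\iota/p_k$. Each run therefore has regret at most $5\iota$. An epoch has at most $n\log_2n$ replay runs in expectation. Hence, w.h.p., **each epoch has regret $\lesssim n$**.

Let $g_h=V_{h+1}^0-V^\star_{h+1}$. The drifts in (4) are nonnegative, so
$$\mathbb E_{\pi_k}g_h(s_{h+1})\le V_1^0(s_1)-V^{\pi_k}\le5p_k.$$
By Lemma 3(a), w.h.p. every run satisfies
$$\sum_i\chi_i\le11\iota,\qquad \sum_ig_h(s_i')\le11\iota,\qquad \sum_iP_hg_h(x_i)\le11\iota.\tag{8}$$

### C.3 Total Width in a Completed Epoch

**Lemma 6.** *W.h.p., in every epoch completed within the $T$ episodes, the sum $\mathsf W$ of $\zeta$ over the greedy episodes satisfies*
$$\mathsf W\lesssim d\sqrt{HT}+d^2H+dH\sqrt n.$$
*The hidden factor does not depend on $C_1$.*

*Proof.* Fix a layer $h$ and a length $L$, and let $K=n/L\le\sqrt n$.

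*Step 1: the determinant.* Let $B_{k,\rho}$ be the value of $B_N$ for the greedy run of round $k$, and let $F_{k,\rho}=F(B_{k,\rho})$. By (5), $\log\det\Lambda_k$ increases by at least $F_{k,\rho}/2$ in round $k$. Also $\omega_i\|\phi_i\|^2\le2\|\Lambda_k\|^{1/2}$, so $\|\Lambda_n\|\le(1+T)^2$. Therefore $F_k:=\sum_\rho F_{k,\rho}$ satisfies
$$\sum_kF_k\lesssim d.\tag{9}$$

*Step 2: the noise telescopes.* Let $Z_{I,\rho}$ be the final value of $Z$ for $I$, and put $z_I^2=1+\sum_\rho Z_{I,\rho}$. We claim that
$$\sum_{|I|=L}z_I^2\lesssim Kd.\tag{10}$$
Fix $\rho$. The decrements of length $L$ sum to at most $g_h$. By (5), (8) and (9), greedy runs contribute $\lesssim d$ in total.

For replay runs, define a positive linear functional
$$\mathsf m_j(f)=\mathbb E\Big[\mathbf 1\Big\{\sum_ig_h(s_i')\le11\iota\Big\}\sum_i(\omega_ib_i)^2f(s_i')\Big],$$
where the expectation is over a new run of round $j$. This functional is fixed in round $j$. By (5), $\mathsf m_j(g_h)$ is at most $44\iota$ times the conditional mean of $F_{j,\rho}$. Lemma 3(a) and (9) then give $\sum_j\mathsf m_j(g_h)\lesssim d$.

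By (8), we may insert the same indicator into every replay contribution. The contribution of round $j$ to $Z_{I,\rho}$ then lies in $[0,3K]$ and has conditional mean $K\mathsf m_j(D_h^I)$. These means sum to at most $K\sum_j\mathsf m_j(g_h)\lesssim Kd$. Lemma 3(a) proves (10).

*Step 3: the decrement widths.* For each $I$, choose $\rho$ in the grid with $K\rho\in[z_I,2z_I]$. For $k\in I^+$, the widths $w^k_{h,I}$ along the greedy run sum to $\lesssim z_IB_{k,\rho}$. There are three cases.

- If $F_{k,\rho}=B_{k,\rho}^2$, then $z_IB_{k,\rho}\le z_I\sqrt{F_k}$.
- If $F_{k,\rho}=\rho B_{k,\rho}$, then $z_IB_{k,\rho}\le KF_k$.
- If $F_{k,\rho}=c_0/K$, then $1\le KF_k/c_0$.

By Cauchy–Schwarz, (9) and (10),
$$\sum_I\sum_{k\in I^+}\min\{1,z_IB_{k,\rho}\}\lesssim\sqrt{L\sum_Iz_I^2}\,\sqrt{\sum_kF_k}+K\sum_kF_k\lesssim d\sqrt n .$$
By (8), a run contributes at most $11\iota$ to $\mathsf W$, which justifies the truncation at one. Summing over $h$ and $L$, the decrement widths contribute $\lesssim dH\sqrt n$.

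*Step 4: the remaining terms.* Lemma 2(c) bounds the contribution of $w_h^k$. For the last term of $W_h$, let $J$ be the dyadic interval of length $L_0$ containing $k$. Then $V^{\bar k}_{h+1}-V^{k+1}_{h+1}\le D_h^J$. Put
$$\kappa_J=\sup_x\frac{P_hD_h^J(x)}{P_hg_h(x)+1/T}.$$
Lemma 4 gives $\sum_J\kappa_J\le2d$. By (8), the conditional means of this term along one run sum to at most $12\iota\kappa_J$. Each $J$ contains $L_0$ runs. By Lemma 3(a), the total is $\lesssim dL_0=d\sqrt n$ per layer. ∎

### C.4 The Number of Epochs

Choose $C_1$ large enough that Lemma 6 gives $\mathsf W+\iota\le n/100$. Consider a completed epoch with $T'\le T$ greedy episodes, and let $\gamma'=V_1^n(s_1)-V^\star$.

Its greedy runs stop $n$ times. Lemma 3(a) therefore gives
$$n\le2\sum\chi+\iota\le2(1+T'\gamma+\mathsf W)+\iota,$$
so $T'\gamma\ge n/4$. On the other hand, $\gamma'\le G_k$ for every $k$. By (7) and Lemma 3(a),
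$$T'\gamma'\le8\mathsf W+4\iota\le n/8.$$

Thus every completed epoch has $\gamma\ge1/T$ and $\gamma'\le\gamma/2$. There are at most $2+\log_2T$ epochs, each with regret $\lesssim n$. Multiplying by $H$ proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

### D.1 Variances Along a Decreasing Chain

Fix a layer, and write $P_xf=P_hf(x)$. For positive $Y$, let
$$\mathcal H_x(Y)=P_x\big(\sqrt Y-\sqrt{P_xY}\big)^2.$$
Let $\eta=1/(HT)$ and $K=2^q\le T$. Let $f_0\ge\dots\ge f_K$ take values in $[0,1]$. For $v\in\{1,\dots,K\}$ and $0\le j\le q$, define
$$Y_{v,j}=\eta+f_{2^j\lfloor(v-1)/2^j\rfloor}-f_v,\qquad \mathcal E_v(x)=\eta+\sum_{j=0}^q\mathcal H_x(Y_{v,j}).$$

**Lemma 7.** *We have*
$$\sum_{v=1}^K\sup_x\frac{\mathrm{Var}_h(f_{v-1}-f_v)(x)}{\mathcal E_v(x)}\lesssim d.$$

We first establish a potential inequality.

**Lemma 8.** *For every finite partition of $\mathcal S$ there is a measure $\nu$ on its cells, of mass at most $d$, with the following property. For all unions of cells $S,A_1,\dots,A_m$,*
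$$\sum_{v\le m}\sup_x\frac{P_x(A_v)}{P_x\big(\eta+\mathbf 1_{S^c}+\sum_{v'\le v}\mathbf 1_{A_{v'}}\big)}\le\sum_v\nu(A_v)+\iota\,\nu(S).$$

*Proof.* Let $\psi_c=\boldsymbol\mu_h(c)$. Discard the cells with $\psi_c=0$, and work in the span of the others, which has dimension $r\le d$. For a positive function $f$ on the cells, let
$$\Phi(f)=\min_{M\succ0}\Big\{\tfrac12\log\det M+\sum_cf_c\|\psi_c\|_{M^{-1}}\Big\}.$$
The objective is coercive, so a minimizer $M_f$ exists. Put $\ell_f(c)=\|\psi_c\|_{M_f^{-1}}$. Stationarity gives
$$M_f=\sum_c\frac{f_c\psi_c\psi_c^\top}{\ell_f(c)},\qquad\text{and hence}\qquad\langle f,\ell_f\rangle=r.$$
We use three properties.

1. $P_x(c)\le\ell_f(c)P_xf$. Indeed, $t=\max_cP_x(c)/\ell_f(c)$ satisfies $t^2\le\phi(x)^\top M_f\phi(x)\le tP_xf$.
2. If $f\le f'$, then $\ell_f\ge\ell_{f'}$. To see this, take the least $t$ with $M_f\preceq tM_{f'}$. Stationarity gives $M_f\preceq\sqrt t\,M_{f'}$, so $t\le1$.
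3. $\Phi(f')\le\Phi(f)+\langle f'-f,\ell_f\rangle$, by the definition of $\Phi$.

Let $\nu=\ell_1$, the weights of the constant function one. Put
$$u_\lambda=\mathbf 1_{S^c}+\lambda\mathbf 1_S,\qquad u^v=u_\eta+\sum_{v'\le v}\mathbf 1_{A_{v'}}.$$
By properties 1 and 3, the $v$th summand is at most $\langle\mathbf 1_{A_v},\ell_{u^v}\rangle\le\Phi(u^v)-\Phi(u^{v-1})$. The whole sum is therefore at most
$$\Phi(u^m)-\Phi(u_\eta)\le\sum_v\nu(A_v)+\Phi(1)-\Phi(u_\eta).$$
For $\lambda\le\lambda'\le\min\{1,2\lambda\}$, properties 2 and 3 give
$$\Phi(u_{\lambda'})-\Phi(u_\lambda)\le\lambda\langle\mathbf 1_S,\ell_{u_\lambda}\rangle=r-\langle\mathbf 1_{S^c},\ell_{u_\lambda}\rangle\le r-\nu(S^c)=\nu(S).$$
At most $\iota$ such steps lead from $\lambda=\eta$ to $\lambda=1$. ∎

**Proof of Lemma 7.** Fix $v$ and $x$, and let $m_j=P_xY_{v,j}$. The variance equals $P_x(Y_{v,0}-m_0)^2$.

The region $\{Y_{v,0}\le64m_0\}$ contributes at most $81m_0\mathcal E_v(x)$. By Lemma 4, $\sum_v\sup_xm_0\le2d+1$.

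The other region contributes at most $\sum_a4a^2P_x(A_v)$. Here $a$ ranges over powers of two in $(32m_0,1]$, and $A_v=\{Y_{v,0}\ge a\}$. Fix such an $a$, and note that $a>32\eta$. Let $j$ be the largest index with $m_j\le a/4$, and let $J$ be the dyadic block of $2^j$ indices containing $v$.

Put $N=\sum_{v'\in J,\,v'\le v}\mathbf 1_{A_{v'}}$. Wherever $N\ge1$, we have $Y_{v,j}\ge\max\{a,Na/2\}\ge4m_j$. Hence
$$\mathcal H_x(Y_{v,j})\ge\tfrac a8P_xN.$$

If $j=q$, let $S_J=\mathcal S$. Otherwise, let $S_J$ be the set of states whose total drop over the parent block of $J$ is at least $a/32$. Outside $S_J$ we have $Y_{v,j+1}\le a/16$, while $m_{j+1}>a/4$. So
$$\mathcal H_x(Y_{v,j+1})\ge\tfrac a{16}P_x(S_J^c).$$
In both cases,
$$\frac{4a^2P_x(A_v)}{\mathcal E_v(x)}\le64a\,\frac{P_x(A_v)}{P_x(\eta+\mathbf 1_{S_J^c}+N)}.$$

For each fixed pair $(a,j)$, apply Lemma 8 to every block $J$, using the partition generated by all the sets $A_v$ and $S_J$. The total drop at a state is at most one. A state therefore lies in at most $2/a$ of the sets $A_v$ and at most $64/a$ of the sets $S_J$. Summed over $v$, the suprema of the right-hand side are $\lesssim a\cdot d/a=d$. There are at most $\iota^2$ pairs $(a,j)$. ∎

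### D.2 The Regret

All confidence bounds are valid w.h.p. by Lemma 1.

**Error of one decrement.** Let
$$M_I=\sup_xP_hD_h^I(x),\qquad v_I=\sum_{k\in I^+}\mathrm{Var}_hD_h^I(x_h^k).$$
If $R\ge2M_I$, the inequality $(y-R)_+\le(y-m)^2/(4(R-m))$ gives
$$P_h(D_h^I-R)_+\le\frac{\mathrm{Var}_hD_h^I}{2R}.$$
If $R=1$, this bias is zero. Truncation does not increase variance. Choose the smallest grid value $R\ge\min\{1,2M_I+\sqrt{v_I}/d\}$. Lemma 1 then yields
$$\sum_{k\in I^+}\big(P_hD_h^I-\mathrm{LCB}^k_{h,I}\big)(x_h^k)\lesssim d\sqrt{v_I}+d^2M_I+1/T.\tag{11}$$
For each layer and length, $\sum_IM_I\le2d$ by Lemma 4. The same lemma bounds the sum of the last term of (2) by $2d$ per layer.

**Summing over the horizon.** For $u\le v\le k$, let $Y_h=\eta+V_h^u-V_h^v$ and $\varphi(y)=y\log y$. The function $\varphi$ is $\iota$-Lipschitz on $[\eta,2]$. Moreover,
$$\mathcal H_x(Y)\le P_x\varphi(Y)-\varphi(P_xY),\qquad |Y_h(s_h)-P_hY_{h+1}(x_h)|\le\Delta_h^u+\Delta_h^v.$$
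Telescoping $\varphi(Y_h(s_h))$ and using (4),
$$\mathbb E_{\pi_k}\sum_h\mathcal H_{x_h}(Y_{h+1})\le3\iota\big(V_1^0(s_1)-V^{\pi_k}\big)\le3\iota(\gamma+G_k).\tag{12}$$

For each length $L$, apply Lemma 7 to the chain $f_v=V_{h+1}^{vL}$. If the last epoch is incomplete, keep the chain constant after its end. For $k\in I^+$, the function $\mathcal E$ associated with $I$ involves only value functions computed before round $k$. Cauchy–Schwarz, (12) and Lemma 3(a) therefore give
$$\sum_h\sum_{|I|=L}\sqrt{v_I}\lesssim\sqrt{dH}\,\sqrt{H+n\gamma+\textstyle\sum_kG_k}.\tag{13}$$

**Conclusion.** Let $G$ be the sum of $G_k$ over all $T$ episodes. Every episode of the preceding epoch has $G_k\ge\gamma$, so $n\gamma\le2G+1$. Combining Lemma 2, Lemma 3(a), (11) and (13) over all lengths and epochs,
$$G\lesssim d\sqrt{HT}+d^3H+\sqrt{d^3H\,G}.$$
Hence $G\lesssim d\sqrt{HT}+d^3H$. By optimism, the normalized regret is at most $G$. Multiplying by $H$ proves Theorem 3. ∎

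## Appendix E: Proof of Theorem 4

By Theorems 2 and 3, with probability at least $1-\delta/2$, the regret of $\mathfrak A$ after any $m\le T$ episodes is
$$\widetilde O\big(d\sqrt{H^3m}+d^2H^2\min\{d,H\}\big).$$
It is also at most $Hm$, and $\min\{Hm,B\}\le\sqrt{HBm}$ for every $B\ge0$. Together with the Azuma–Hoeffding inequality, this gives, with probability at least $1-\delta$ and for all $m\le T$,
$$mV^\star-C\sqrt m\le\lambda_m\le\sum_{i\le m}V^{\tilde\pi_i},\qquad C^2=\widetilde O\big(d^2H^3\min\{d,H\}\big).$$
Here $\tilde\pi_i$ are the policies of $\mathfrak A$.

If $\mathfrak A$ plays in episode $t$, the test in Algorithm 2 implies (1) at $t$, because values are nonnegative. Playing the baseline preserves (1). So the algorithm is conservative.

Let $T_0$ be the number of baseline episodes. Suppose the last of them is preceded by $m$ episodes of $\mathfrak A$. The test failed there, so
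$$\alpha\mu_0T_0<\mu_0+C\sqrt m-(\Delta_0+\alpha\mu_0)m\le\mu_0+\frac{C^2}{4(\Delta_0+\alpha\mu_0)}.$$
Since $\Delta_0+\alpha\mu_0\le H$, the term $\mu_0$ is at most $H^2/(\Delta_0+\alpha\mu_0)$. The total regret is $T_0\Delta_0$ plus the regret of $\mathfrak A$, which proves the theorem. ∎
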